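# The Lasserre level of Balas' composite inequalities for set partitioning problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sherali and Lee showed that the second level of the reformulation-linearization technique (RLT) implies the composite of two of Balas' elementary set partitioning inequalities. They anticipated that repeated composition calls for higher levels. We measure this growth for RLT and for the Lasserre hierarchy. Consider inequalities obtained by $t$ compositions in which no composite is used twice. Lasserre level $O((t\log^2t)^{1/3})$ implies all of them, whatever the size of the problem, and some need level $\Omega((t\log t)^{1/3})$. To enforce them up to a fixed factor, the worst-case level is $\Theta(t^{1/3})$ for Lasserre and $\Theta(t^{1/2})$ for RLT. When composites may be reused, Lasserre level $O((t\log t)^{2/3})$ suffices. We do not know whether this last bound is tight.

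*Keywords:* Set partitioning polytope; Composite inequalities; Reformulation-linearization technique; Lasserre hierarchy

## 1. Introduction

Consider the set partitioning problem

$$\text{SP: Minimize }\Big\{cx:\ \sum_{j\in N_i}x_j=1\ \ \forall i\in M,\ \ x_j\in\{0,1\}\ \ \forall j\in N\Big\},$$

where every column $j$ belongs to some row $N_i$. Write $x(S)=\sum_{j\in S}x_j$. Balas [3] introduced a family of *elementary* inequalities $x_k\le x(S)$ for SP, and a rule that composes two inequalities of this form into a third.

Sherali and Lee [13] specialized the RLT hierarchy of Sherali and Adams [12] to SP. They proved that its first level implies the elementary inequalities and that its second level implies the composite of any two of them. They expected that repeated composition would require higher levels, but gave no estimate.

After $t$ compositions, branching on the eliminated columns shows that level $O(t)$ is enough. We show that the semidefinite hierarchy of Lasserre [11] always does polynomially better. For *tree-like* derivations, in which no composite is used twice, we determine the exponent. The following levels are worst cases over all instances and all derivations with at most $t$ compositions, and $0<\eta<1$ is fixed.

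| Derivation | Required inequality | Hierarchy | Level | Propositions |
|---|---|---|---|---|
| tree-like | $(1-\eta)x_k\le x(S)$ | RLT | $\Theta(t^{1/2})$ | 5, 9 |
| tree-like | $(1-\eta)x_k\le x(S)$ | Lasserre | $\Theta(t^{1/3})$ | 5, 9 |
| tree-like | $x_k\le x(S)$ | Lasserre | $\Omega((t\log t)^{1/3})$, $O((t\log^2t)^{1/3})$ | 5, 9 |
| arbitrary | $x_k\le x(S)$ | Lasserre | $O((t\log t)^{2/3})$ | 6 |

Thus the Lasserre hierarchy implies all tree-like composites exactly at a level where RLT can still miss some of them by a polynomially large factor.

The closest earlier results are in proof complexity. Fleming et al. [6] gave formulas with narrow resolution refutations for which the inequality "the number of violated clauses is at least one" needs Sherali–Adams certificates of large degree. Göös et al. [7] showed that low-degree Sherali–Adams refutations can need exponentially large coefficients to simulate resolution. Our examples borrow two devices from [7]: one path is hidden among random decoy paths, and all paths end at a common random node. The bounds in [6, 7] do not apply to the Lasserre hierarchy, and they do not locate the thresholds above.

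For the Lasserre hierarchy, rounding $x_1+\dots+x_n\ge1/2$ to $x_1+\dots+x_n\ge1$ takes $\Theta(\sqrt n)$ levels [9, 10]. That generic rounding is too expensive for a cube-root bound, and we replace it by one that costs $O(1)$ levels. The cube root itself is suggested by Aaronson's quantum version [1] of Aldous' local search algorithm [2]. An algorithm with small error does not by itself give a certificate, because its error bound must also be derived within the hierarchy. Our proofs work directly with polynomials.

Section 2 fixes the notation. Sections 3 and 4 prove the upper bounds for tree-like and for arbitrary derivations. Section 5 constructs the examples, and Section 6 lists the remaining gaps.

## 2. Notation pertaining to derivations and relaxations

Two distinct columns *conflict* if they share a row. Let $\bar L(k)$ be the set of columns that conflict with $k$, and let $L(k)=N-\bar L(k)-\{k\}$. For $S\subseteq L(k)$, we write $(k,S)$ for the inequality $x_k\le x(S)$.

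The *elementary* inequalities are $(k,N_i\cap L(k))$, where $k\notin N_i$. If $h\in S_k$ and $k\notin S_h$, the *composite* of the first parent $(k,S_k)$ and the second parent $(h,S_h)$ is

$$\big(k,\ (S_k-h)\cup(S_h\cap L(k))\big).$$

A *derivation of length $t$* is a sequence of elementary inequalities and $t$ composites of earlier members, in which every member but the last is used as a parent. It is *tree-like* if no composite is used more than once. Composites fill at least $t-1$ of the $2t$ parent positions, so at most $t+1$ members are elementary. Hence all sets $S$ in the derivation lie in a union of at most $t+1$ rows. We assume $t\ge2$.

Let $I_d$ be the span of all multiples, of degree at most $d$, of the polynomials $x_j^2-x_j$, $x(N_i)-1$, and $x_jx_{j'}$ for conflicting $j,j'$. A *moment functional of degree $d$* is a linear map $E$ on polynomials of degree at most $d$ with $E[1]=1$ and $E[I_d]=0$. It represents the point $(E[x_j])_{j\in N}$.

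- The RLT relaxation $\mathrm{SPP}_\delta$ of [13] consists of the functionals of degree $\delta+1$ that are nonnegative on monomials.
- The Lasserre relaxation $\mathrm{LAS}_r$ consists of the functionals of degree $2r$ that are nonnegative on squares.

Omitting the conflict products from $I_d$, or adding localizing constraints for $x\ge0$, changes Lasserre levels by at most a constant factor.

Let $C_d$ be the sum of $I_d$ and the cone generated by the monomials (for RLT) or the squares (for Lasserre) of degree at most $d$. We write $p\equiv q$ *in degree $d$* if $q-p\in I_d$, and $p\preceq q$ *in degree $d$* if $q-p\in C_d$. The latter relation gives $E[p]\le E[q]$ at level $d$ of the corresponding hierarchy.

A *literal* is $x_j$ or $1-x_j$. A column $j$ *contradicts* a literal $\lambda$ if $x_j\lambda\in I_2$. We use three facts.

**(F1)** We have $C_dC_{d'}\subseteq C_{d+d'}$, and every literal lies in $C_2$. If $S$ lies in a union of $m$ rows, then $m-x(S)\in C_2$.

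**(F2)** (Lasserre only.) Let $\beta$ be a possibly empty product of literals, let $y$ be of degree one, and let $\alpha<\alpha'$. Suppose that $\beta(y-\alpha)$ and $\beta(\alpha'-y)$ lie in $C_{O(1+\deg\beta)}$. If a univariate polynomial $p$ is nonnegative on $[\alpha,\alpha']$, then $\beta p(y)\succeq0$ in degree $O(1+\deg\beta+\deg p)$.

Indeed, Lukács' theorem [15, Theorem 1.21.1] gives $p=\sigma_0+(y-\alpha)(\alpha'-y)\sigma_1$ with sums of squares $\sigma_0,\sigma_1$ of degree at most $\deg p+1$, and $\beta\equiv\beta^2$.

**(F3)** For $1\le\ell<m$ and $0<\varepsilon\le1/2$, there is a polynomial $Q$ of degree $O(\sqrt{m/\ell}\,\log(1/\varepsilon))$ with $Q(0)=1$, $|Q|\le1$ on $[0,m]$, and $|Q|\le\varepsilon$ on $[\ell,m]$.

One may take $Q(y)=T_n(1+(\ell-y)/m)/T_n(1+\ell/m)$, where $T_n$ is a Chebyshev polynomial.

Finally, we regard a derivation as a branching scheme. From each composite, draw an arc labelled $1-x_h$ to its first parent and an arc labelled $x_h$ to its second parent.

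**Proposition 1.** *Suppose that a path leads from $(k,S)$ to $(k',S')$.*

(a) *Either $k'=k$, or $x_{k'}$ is a label on the path.*

(b) *Every $j\in S'$ lies in $S\cup\bar L(k)$ or contradicts a label on the path. If $(k',S')$ is the elementary inequality of row $i$, this holds for every $j\in N_i$.*

**Proof.** We use induction on the length of the path. Let $(k',S')$ satisfy both claims and have parents $(k',S_1)$ and $(h,S_2)$. Claim (a) is clear for both parents.

For the first parent, $S_1\subseteq S'\cup\{h\}$, and $h$ contradicts $1-x_h$. For the second, $S_2\subseteq S'\cup\bar L(k')$. By (a), each column of $\bar L(k')$ lies in $\bar L(k)$ or contradicts a label. The same observation proves the last assertion, since there $N_i\subseteq S'\cup\bar L(k')$. □

## 3. Certificates for tree-like derivations

We treat both hierarchies together, with $\gamma=1$ for RLT and $\gamma=1/2$ for Lasserre. Our first tool splits the constant 1 into terms that each exhibit a true literal, and a remainder that is small when many literals are true.

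**Proposition 2.** *Let $1\le\ell<m$, $0<\varepsilon\le1/2$, and $n=\lceil(m/\ell)^\gamma\ln(1/\varepsilon)\rceil$. Let $\kappa_1,\dots,\kappa_q$ be literals with positive weights $m_a$ of total at most $m$. There are $\tau,\rho_1,\dots,\rho_q\in C_{O(n)}$ with*

$$\tau+\sum_a\rho_a\kappa_a=1$$

*and the following property. If a product $\beta$ of literals has among its factors a subfamily of the $\kappa_a$ of weight at least $\ell$, then $\tau\beta\preceq\varepsilon\beta$ in degree $O(n+\deg\beta)$.*

**Proof.** Put $y=\sum_am_a\kappa_a$. Then $y,m-y\in C_2$. Also $\beta(y-\ell)\succeq0$, because $\beta\kappa_a\equiv\beta$ for each member of the subfamily.

For Lasserre, let $u=Q^2$, with $Q$ from (F3). For RLT, let $u(y)=(1-y/m)^n$. Write $1-u(y)=y\,v(y)$, and set $\tau=u(y)$ and $\rho_a=m_av(y)$.

For Lasserre, $u$ and $v$ are nonnegative on $[0,m]$ and $u\le\varepsilon$ on $[\ell,m]$, so (F2) gives all the claims. For RLT, they follow from $u(\ell)\le\varepsilon$ and the identities

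$$v(y)=\frac1m\sum_{i<n}\Big(1-\frac ym\Big)^i,\qquad u(\ell)-u(y)=\frac{y-\ell}{m}\sum_{i<n}\Big(1-\frac\ell m\Big)^i\Big(1-\frac ym\Big)^{n-1-i}.\quad\square$$

For $G\subseteq N$, a *$G$-tree* is a rooted binary tree with the following properties. The two arcs leaving an internal node carry complementary literals. Each leaf carries a row. Each column of that row lies in $G$ or contradicts a label on the path to the leaf.

By Proposition 1, a tree-like derivation of $(k,S)$ of length $t$ gives an $(S\cup\bar L(k))$-tree with $t+1$ leaves.

For a tree with $m$ leaves, we have the *full expansion*

$$1\equiv\sum_{\text{leaves}}\ \sum_{j\text{ in the row of the leaf}}(\text{product of the labels on the path})\,x_j. \tag{1}$$

Each term has at most $m$ factors, and the terms with $j\notin G$ are congruent to zero. The next result lowers the degree at the price of a certified error.

**Proposition 3.** *For every $G$-tree with $m$ leaves and every $0<\eta\le1/2$, there are polynomials $\sigma_j$ and $f$ such that*

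$$1\equiv\sum_{j\in G}x_j\sigma_j+f,\qquad\sigma_j\succeq0,\qquad0\preceq f\preceq\eta \tag{2}$$

*in degree $O(\ell)$, where $\ell=(m^\gamma\ln(2/\eta))^{1/(1+\gamma)}$.*

**Proof.** Let $d(m,\eta)$ be the least degree that suffices for all $G$ and all $G$-trees with at most $m$ leaves. Note that $\ell>1$. If $\ell\ge m$, we use (1) with $f=0$. Assume now that $\ell<m$.

Descend from the root, always to a child with the most leaves, until the current subtree $T_0$ first has at most $2m/3$ leaves. It then has more than $m/3$ leaves. Let $\lambda_1,\dots,\lambda_q$ be the labels traversed, and put $\kappa_a=1-\lambda_a$. Let $T_a$ be the side subtree entered by $\kappa_a$, with $m_a$ leaves, so that $\sum_am_a<2m/3$.

Apply Proposition 2 to these literals and weights with $\varepsilon=\eta/2$. By the choice of $\ell$, we have $n=O(\ell)$. We decompose each term of $1=\sum_a\rho_a\kappa_a+\tau$.

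*The terms $\rho_a\kappa_a$.* Replace the subtree rooted at the tail of the arc $\kappa_a$ by $T_a$. The resulting tree has $m_1+\dots+m_a<2m/3$ leaves. It is a $G'$-tree, where $G'$ consists of $G$ and the columns that contradict $\kappa_a$.

Take a decomposition (2) for this tree with remainder $f_a\preceq\eta/2$, and multiply it by $\rho_a\kappa_a$. The terms with $j\in G'-G$ vanish. What remains is of the required form, with remainder $\rho_a\kappa_af_a$.

*The term $\tau$.* Let $G_a$ consist of $G$ and the columns that contradict one of $\lambda_1,\dots,\lambda_a$, with $G_0=G$. Since $T_0$ is a $G_q$-tree, induction gives

$$1\equiv\sum_{j\in G_q}x_j\sigma_j^0+f_0,\qquad 0\preceq f_0\preceq\eta/2. \tag{3}$$

For each $j\in G_q-G$, we rewrite $x_j$ as a sum of products of literals. Start from the single product $x_j$. Given a product whose last factor is $x_{j'}$, proceed as follows.

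1. If $j'\in G$, stop and call the product *good*.
2. Otherwise $j'\in G_a-G_{a-1}$ for some $a\ge1$. Then $x_{j'}\equiv x_{j'}\kappa_a$, so we may append the factor $\kappa_a$. If the literals appended in this step, now and earlier, have total weight at least $\ell$, stop and call the product *bad*.
3. Otherwise multiply by the full expansion of $T_a$. Discard the terms whose last column contradicts $\kappa_a$ or a label on its path in $T_a$. Each remaining term ends with a column of $G_{a-1}$. Repeat the procedure on it.

The indices $a$ strictly decrease. The subtrees expanded along any one product have fewer than $\ell$ leaves in total, so every product has at most $2\ell+2$ factors. Hence $x_j\equiv g_j+\varphi_j$ in degree $O(\ell)$, where $g_j$ and $\varphi_j$ are the sums of the good and the bad products. By Proposition 2,

$$\tau\varphi_j\preceq\tfrac\eta2\,\varphi_j\preceq\tfrac\eta2\,x_j\qquad\text{in degree }O(\ell).$$

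Multiply (3) by $\tau$ and substitute $g_j+\varphi_j$ for $x_j$ when $j\notin G$. Every good product has a factor $x_{j'}$ with $j'\in G$. Together with the first case, we obtain (2) with

$$f=\sum_a\rho_a\kappa_af_a+\tau f_0+\sum_{j\in G_q-G}\tau\varphi_j\sigma_j^0\ \preceq\ \frac\eta2\Big(\sum_a\rho_a\kappa_a+\tau\Big)+\frac\eta2\sum_{j\in G_q}x_j\sigma^0_j\ \preceq\ \eta .$$

Each inductively obtained polynomial or relation was multiplied only by factors of total degree $O(\ell)$. Therefore $d(m,\eta)\le d(\lfloor2m/3\rfloor,\eta/2)+O(\ell)$, and

$$d(m,\eta)=O\Big(\sum_{i\ge0}\big[((2/3)^im)^\gamma\ln(2^{i+1}/\eta)\big]^{1/(1+\gamma)}\Big)=O(\ell).\quad\square$$

In the Lasserre hierarchy, a small enough remainder can be removed altogether.

**Proposition 4.** *Let $S$ lie in a union of $m$ rows, and let $g=\sum_{j\in S}x_j\sigma_j$. Suppose that, for the Lasserre cone and in degree $d$,*

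$$x_k\equiv x_k(g+f),\qquad \sigma_j\succeq0,\qquad f\succeq0,\qquad x_kf\preceq\frac{x_k}{m+1}.$$

*Then $x_k\preceq x(S)$ in degree $d+O(1)$.*

**Proof.** Put $y=x(S)-1$. For $j\in S$, we have $x_jy\equiv x_j\,x(S-j)$, and both $x(S-j)$ and $m-x(S-j)$ lie in $C_2$. Hence

$$x_jy\succeq0,\qquad x_jy^2\preceq m\,x_jy,\qquad y^2+y=\sum_{j\in S}x_jy\succeq0.$$

Let $Y=x_kgy$ and $Z=x_ky^2$. Since $y^2$ is a square, we may multiply the last hypothesis by it. This gives

$$Z\equiv x_kgy^2+x_kfy^2\preceq mY+\frac Z{m+1},$$

that is, $Z/(m+1)\preceq Y$. Consequently,

$$x_ky\equiv Y+x_kfy\succeq Y-x_kfy^2\succeq Y-\frac Z{m+1}\succeq0.$$

Thus $x_k\preceq x_k\,x(S)\preceq x(S)$. □

**Proposition 5.** *Let $(k,S)$ have a tree-like derivation of length $t$, and let $0<\eta\le1/2$.*

(a) *The inequality $(1-\eta)x_k\le x(S)$ holds on $\mathrm{SPP}_\delta$ for some $\delta=O((t\log(1/\eta))^{1/2})$, and on $\mathrm{LAS}_r$ for some $r=O((t\log^2(1/\eta))^{1/3})$.*

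(b) *The inequality $x_k\le x(S)$ holds on $\mathrm{LAS}_r$ for some $r=O((t\log^2t)^{1/3})$.*

*The implied constants are absolute.*

**Proof.** Apply Proposition 3 with $m=t+1$ and $G=S\cup\bar L(k)$, and multiply (2) by $x_k$. The columns of $\bar L(k)$ drop out, so $x_k\equiv x_k(g+f)$ with $g=\sum_{j\in S}x_j\sigma_j$.

By (2), $x_j\sigma_j\preceq1$. Multiplying by $x_kx_j$ gives $x_kx_j\sigma_j\preceq x_j$. Hence $x_k\preceq x(S)+\eta x_k$, which proves (a). For (b), take $\eta=1/(t+2)$ and use Proposition 4. □

## 4. Derivations that reuse composite inequalities

When composites are reused, the associated tree can be exponentially large. We instead cut the derivation into blocks and use a test with much smaller error. The polynomial behind this test is of the kind used in [4, 8].

**Proposition 6.** *Every inequality with a derivation of length $t$ holds on $\mathrm{LAS}_r$ for some $r=O((t\log t)^{2/3})$.*

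**Proof.** A derivation of bounded length unfolds into a tree-like one of bounded length, so we may assume that $t$ is large. Put

$$m=t+1,\qquad a=\lceil(t/\ln^2t)^{1/3}\rceil,\qquad\varepsilon=m^{-2a}.$$

Then $m\ge5$ and $2\le a\le m-2$. All relations below hold in degree $O(t/a+\sqrt{ma}\log m)=O((t\log t)^{2/3})$.

Let $Q$ be given by (F3) with $\ell=a+1$, and let $B(y)=\prod_{i=1}^a(y-i)/a!$. We have $|B|\le1$ on $[0,a+1]$ and $|B|\le m^a$ on $[0,m]$. Hence $u=B^2Q^2$ satisfies $u(0)=1$ and $0\le u\le1$ on $[0,m]$. Its degree is $O(\sqrt{ma}\log m)$.

Write $1-u(y)=y\,v(y)$. For a member $P=(k,S)$ of the derivation, set $\tau_P=u(x(S))$ and $v_P=v(x(S))$. By (F2), $0\preceq\tau_P\preceq1$ and $v_P\succeq0$. We first show that

$$x_j\tau_P\preceq\varepsilon x_j\qquad\forall j\in S. \tag{4}$$

With $y=x(S)$, we have $x_jB(y)\equiv\sum_A\beta_A$. Here $A$ ranges over the $a$-element subsets of $S-j$, and $\beta_A=x_j\prod_{i\in A}x_i$. Since $\beta_A(y-a-1)\succeq0$, fact (F2) gives $\beta_AB(y)Q(y)^2\preceq m^a\varepsilon^2\beta_A$. Summing over $A$ and using (F2) again, we get

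$$x_j\tau_P\preceq m^a\varepsilon^2x_jB(y)\preceq m^{2a}\varepsilon^2x_j=\varepsilon x_j,$$

which is (4).

Place the elementary inequalities in block 0. Divide the composites, in their order of appearance, into blocks $1,\dots,a$ of size at most $\lceil t/a\rceil$. For $P=(k,S)$, put $F_P=x_k\tau_P$. We claim that

$$F_P\preceq(2m)^i\varepsilon\qquad\text{for }P\text{ in block }i. \tag{5}$$

If $P$ is elementary, then $x_k\equiv x_k\,x(S)$. So (4) gives $F_P\preceq\varepsilon x_k\,x(S)\preceq\varepsilon$.

Let $i\ge1$. Consider all paths $\pi$ from $P$ that stop on first leaving block $i$. Let $\beta_\pi$ be the product of the labels on $\pi$, and let $P'=(k',S')$ denote the end of $\pi$. Each path has at most $\lceil t/a\rceil$ arcs, and $\sum_\pi\beta_\pi=1$. Thus

$$F_P=\sum_\pi\beta_\pi x_k\tau_P\tau_{P'}+\sum_\pi\sum_{j\in S'}\beta_\pi x_kx_j\tau_Pv_{P'}.$$

By Proposition 1(a), a term of the first sum is $\preceq\beta_\pi F_{P'}$. The paths with a given end $P'$ therefore contribute at most $F_{P'}$, and there are at most $2m-1$ possible ends.

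In the second sum, the terms with $j\notin S$ vanish by Proposition 1(b). By (4), the sum is therefore

$$\preceq\varepsilon\sum_\pi\beta_\pi x(S')v_{P'}=\varepsilon\sum_\pi\beta_\pi(1-\tau_{P'})\preceq\varepsilon.$$

Hence $F_P\preceq\varepsilon+\sum_{P'}F_{P'}$, which proves (5). The bounds from earlier blocks are only added, so the degree does not grow with $i$.

For the last member $P=(k,S)$, relation (5) gives $x_k\tau_P\preceq(2/m)^a\le1/(m+1)$. Multiply this by $x_k$, and apply Proposition 4 with $g=x(S)v_P$ and $f=\tau_P$. □

## 5. A family of instances that requires high levels

Fix integers $d\ge2$ and $W,W'>d$, and put $H=d+1$. Form a digraph with a root $o$, layers $V_1,\dots,V_H$ of $W$ nodes each, and a last layer $U$ of $W'$ nodes. Join the root to every node of $V_1$, and join every node of a layer to every node of the next.

We identify columns with their variables. They are $x_k$, a column $b_v$ for every node, a column $a_u$ for every $u\in U$, and columns $e_{vu},s_{vu}$ for every arc. The rows are

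$$\begin{aligned}
&x_k+b_o=1,\\
&R_v:\ \ b_v+\textstyle\sum_ue_{vu}=1&&\forall v\notin U,\\
&R_u:\ \ b_u+a_u=1&&\forall u\in U,\\
&e_{vu}+b_u+s_{vu}=1&&\forall\text{ arcs }(v,u).
\end{aligned}$$

Call $v$ *active* if $b_v=0$, and write $a_v=1-b_v$ for $v\notin U$. A solution with $x_k=1$ is given by a set of active nodes containing $o$, in which each active $v\notin U$ *points* to one active successor $u$, meaning that $e_{vu}=1$. Let $S=\{a_u:u\in U\}$.

**Proposition 7.** *The inequality $(k,S)$ has a tree-like derivation of length $t=HW+W'$ in which every composite has an elementary parent.*

**Proof.** List the nodes as $v_1,\dots,v_{t+1}$ in the order $U,V_H,\dots,V_1,o$. Put $h_0=k$ and $h_i=b_{v_i}$ for $1\le i\le t$. No two of these columns conflict.

Let $E_i$ be the elementary inequality of column $h_{i-1}$ and row $R_{v_i}$. Set $P_{t+1}=E_{t+1}$. For $i=t,\dots,1$, let $P_i$ be the composite of the first parent $E_i$ and the second parent $P_{i+1}$. This is allowed because $h_i$ occurs on the right of $E_i$, while $h_{i-1}$ lies in no row $R_{v_{i'}}$ with $i'>i$.

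A column of $R_{v_i}$ appears on the right of $P_1$ exactly when it is not $h_i$ and conflicts with none of $h_0,\dots,h_{i-1}$. The column $b_o$ conflicts with $k$. The column $e_{vu}$ conflicts with $b_u$, and $u$ precedes $v$ in the list. The column $a_u$ conflicts only with $b_u$. Hence $P_1=(k,S)$. □

We now define random solutions with $x_k=1$. Each has two parts.

*The upper part $\omega$.* Choose a node $v_0\in V_1$ and bijections $\pi_i:V_i\to V_{i+1}$ for $i<H$, uniformly and independently. Then choose a set $Z\subseteq V_1-v_0$. The root points to $v_0$. The active nodes of $V_1$ are $Z\cup\{v_0\}$. For $i<H$, each active $v\in V_i$ points to $\pi_i(v)$, and these images are the active nodes of $V_{i+1}$. Let $\mu_j$ denote expectation when $Z$ is a uniform set of size $j-1$.

*The lower part.* Choose a nonempty set of active nodes in $U$ and a uniform member $u^*$ of this set. Every active node of $V_H$ points to $u^*$. Let $\nu_j$ denote expectation when the set is uniform of size $j$.

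Call $a_u,b_u,e_{vu},s_{vu}$ with $u\in U$ the *lower variables*, and call the others *upper variables*. The upper variables depend only on $\omega$. Once $v_0$ and the bijections are fixed, each of them equals $0$, $1$, $z_w$ or $1-z_w$ for some $w$, where $z$ is the incidence vector of $Z$.

For a polynomial $q$, let $q^\circ$ be obtained by setting $a_u=e_{vu}=s_{vu}=0$ and $b_u=1$ for all $u\in U$.

Call real coefficients $(c_j)$ an *extrapolation rule* if $\sum_jc_jp(j)=p(0)$ for every polynomial $p$ of degree at most $d$. Given rules $c$ on $\{1,\dots,W\}$ and $c'$ on $\{1,\dots,W'\}$, define

$$\mu=\sum_jc_j\mu_j,\qquad \tilde q(\omega)=\sum_jc'_j\,\nu_j[q(\omega,\cdot)],\qquad\Phi_0[q]=\mu[\tilde q].$$

**Proposition 8.** *If $\deg q\le d$, then $\Phi_0[q]=\mu[q^\circ]$. In particular, $\Phi_0[1]=1$ and $\Phi_0[x(S)]=0$. If $\deg q\le d/2$, then $\Phi_0[q^2]=\mu[\tilde q^{\,2}]$.*

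**Proof.** We first show that

$$\mu[a_vp]=0\quad\text{for }v\in V_H\text{ and every }p\text{ of degree less than }d\text{ in the upper variables.} \tag{6}$$

We may take $p$ to be a monomial. Since $H-1=d$, there is an $i<H$ such that $p$ contains no variable of an arc from $V_i$ to $V_{i+1}$. Write $a_vp=p'p''$, where $p'$ collects the factors up to layer $V_i$ and $p''$ collects the later ones.

Under $\mu_j$, the bijection $\pi_i$ makes the active set of $V_{i+1}$ a uniform $j$-set, independent of the earlier choices and of the later bijections. Hence $\mu_j[a_vp]=\mu_j[p']\,\mu_j[p'']$.

Write $(y)_\alpha=y(y-1)\cdots(y-\alpha+1)$. A product of $\alpha$ distinct variables $z_w$ has expectation $(j-1)_\alpha/(W-1)_\alpha$. So $\mu_j[p']$ is a polynomial in $j$ of degree at most $\deg p'$.

Given the later bijections, $p''$ is a polynomial in the activity indicators of $V_{i+1}$. It has no constant term, because of its factor $a_v$. So $\mu_j[p'']$ is a combination of the polynomials $(j)_\alpha$ with $1\le\alpha\le\deg p''$.

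Thus $\mu_j[a_vp]$ is a polynomial in $j$ of degree at most $d$ that vanishes at $0$. This proves (6).

Next let $\deg q\le d$. For $u\in U$, substitute $b_u=1-a_u$, then $s_{vu}=a_u-e_{vu}$, and then $e_{vu}=a_v\,1\{u^*=u\}$. Every term that contained some $e_{vu}$ with $u\in U$ becomes a multiple of $a_v$. In the other terms, a product of $\alpha\ge1$ distinct variables $a_u$ contributes $\sum_jc_j'(j)_\alpha/(W')_\alpha=0$. Therefore

$$\tilde q=q^\circ+\sum_{v\in V_H}a_vp_v,\qquad\deg p_v<\deg q, \tag{7}$$

where the $p_v$ involve only upper variables. Now (6) gives the first claim.

If $\deg q\le d/2$, then (6) and (7) show that $\mu$ vanishes on $(\tilde q-q^\circ)(\tilde q+q^\circ)$. Hence $\Phi_0[q^2]=\mu[(q^\circ)^2]=\mu[\tilde q^{\,2}]$. □

The functional $\Phi_0$ need not be nonnegative on monomials or squares. We repair it by adding a nonnegative combination of solutions.

**Proposition 9.** *There are instances of SP and inequalities $(k,S)$, each with a tree-like derivation of length $t$, that have the following properties. The implied constants are absolute.*

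(a) *For any integers $\delta\ge1$ and $\Lambda\ge2$: $t=O(\Lambda\delta^2)$, and some point of $\mathrm{SPP}_\delta$ has $x_k=1$ and $x(S)\le8/\Lambda$.*

(b) *For any integers $r\ge1$ and $\Lambda\ge2$: $t=O(\Lambda r^3)$, and some point of $\mathrm{LAS}_r$ has $x_k=1$ and $x(S)=O(1/\Lambda)$.*

(c) *For any sufficiently large $r$: $t=O(r^3/\log r)$, and some point of $\mathrm{LAS}_r$ has $x_k=1$ and $x(S)<1$.*

**Proof.** In each case we take $\Phi=\Phi_0+\Psi$, where $\Psi$ is a nonnegative combination of evaluations at solutions with $x_k=1$. Then $\Phi[1]\ge1$. The functional $E=\Phi/\Phi[1]$ is a signed combination of such evaluations, so it is a moment functional with $E[x_k]=1$. Also $E[x(S)]\le\Psi[x(S)]$. It remains to choose $\Psi$.

*Part (a).* Let $d=\delta+1$ and $W=W'=(2\Lambda+1)d$. Let $c=c'$ be the Lagrange extrapolation rule on the nodes $1,\dots,d+1$.

Define $\mu^*$ like $\mu_j$, except for the choice of $Z$. Draw $\theta\in[0,1]$ with density $d(1-\theta)^{d-1}$, and put each node in $Z$ independently with probability $\theta$. Set $\Psi=(8/\Lambda)\,\mu^*\otimes\nu_1$, so that $\Psi[x(S)]=8/\Lambda$.

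Consider a monomial $q$ of degree at most $d$. If it contains a lower variable other than a $b_u$, then $q^\circ=0$ and $\Phi[q]\ge0$. Otherwise $q=pp_1$, where $p=q^\circ$ and $p_1$ is a product of at most $d$ variables $b_u$ with $u\in U$. Note that $\nu_1[p_1]\ge1-d/W'\ge1/2$.

Fix $v_0$ and the bijections. Then $p$ is zero, or it is a product of $\alpha$ factors $z_w$ and $\alpha'$ factors $1-z_w$ on distinct nodes, with $\alpha+\alpha'\le d$. Its expectation under $\mu_j$ is $(j-1)_\alpha(W-j)_{\alpha'}/(W-1)_{\alpha+\alpha'}$. Its value under $\mu$ is therefore

$$(-1)^\alpha\,\alpha!\,\frac{(W)_{\alpha'}}{(W-1)_{\alpha+\alpha'}}=(-1)^\alpha\frac{W}{W-\alpha'}\cdot\frac{\alpha!}{(W-1-\alpha')_\alpha}.$$

This is positive for $\alpha=0$, and its absolute value is at most $2\alpha!\,(2\Lambda d)^{-\alpha}$. Under $\mu^*$, the same product has expectation

$$\frac{\alpha!\,d}{\prod_{i=0}^\alpha(d+\alpha'+i)}\ge\frac{\alpha!}{2(2d)^\alpha}.$$

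Averaging over $v_0$ and the bijections gives $\mu[p]\ge-(4/\Lambda)\mu^*[p]$. Hence $\Phi[q]\ge0$, and $E\in\mathrm{SPP}_\delta$. Finally, $t=(d+2)W=O(\Lambda\delta^2)$.

*A rule for parts (b) and (c).* Let $d=2r$ and $W'=\Lambda d^2$. Let $c'$ be the Lagrange rule on the nodes $1$, $2\Lambda$, and $\Lambda i^2$ for $1\le i\le d$. This choice is modelled on Špalek's construction [14]. Thus $c'_j=\prod_{j'\ne j}j'/(j'-j)$, the product being over the nodes.

The infinite products $\prod_i(1-1/(2i^2))$ and $\prod_i|1-2/i^2|$ converge to positive limits. It follows that $0<c_1'=O(1)$ and $2\Lambda|c'_{2\Lambda}|=O(1)$. For $j=\Lambda i^2$,

$$j|c_j'|=\frac j{j-1}\cdot\frac2{|i^2-2|}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac8{|i^2-2|}.$$

So there is an absolute constant $C_0$ such that

$$\sum_jj|c'_j|\le C_0,\qquad\sum_{j>1}|c'_j|\le C_0/\Lambda. \tag{8}$$

Set $p_1=1$, and set $p_j=|c'_j|/\Lambda$ at the other nodes. By (8), $B=\sum_j(c_j')^2/p_j\le C_0^2+C_0$. The Cauchy–Schwarz inequality gives, for every $\omega$,

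$$\tilde q(\omega)^2\le B\sum_jp_j\,\nu_j[q(\omega,\cdot)^2].$$

For any rule $c$ on $\{1,\dots,W\}$, put $c^-=\sum_{c_j<0}|c_j|$ and $\mu^-=\sum_{c_j<0}|c_j|\mu_j$. Take

$$\Psi=B\,\mu^-\otimes\sum_jp_j\nu_j.$$

For $\deg q\le r$, Proposition 8 now yields

$$\Phi[q^2]=\mu[\tilde q^{\,2}]+\Psi[q^2]\ge-\mu^-[\tilde q^{\,2}]+\Psi[q^2]\ge0.$$

Hence $E\in\mathrm{LAS}_r$. Since $\nu_j[x(S)]=j$, the bounds (8) also give

$$\Phi[x(S)]=O(c^-),\qquad\Phi[x(S)-1]\le-1+BC_0\,c^-/\Lambda. \tag{9}$$

*Part (b).* Take $W=W'$ and $c=c'$. Then $c^-\le C_0/\Lambda$ by (8), and $t=(d+2)\Lambda d^2$. The first bound in (9) finishes the proof.

*Part (c).* We use the theorem of Coppersmith and Rivlin [5], in the manner of [4]. It provides absolute constants $K,K'>0$ such that a polynomial $p$ of degree at most $d\le W-1$, bounded by 1 in absolute value on $\{1,\dots,W\}$, is bounded by $K\exp(K'd^2/(W-1))$ on the interval $[1,W]$. By the extremal growth of Chebyshev polynomials,

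$$|p(0)|\le K\exp\Big(\frac{K'd^2}{W-1}+\frac{2d}{\sqrt{W-1}}\Big).$$

Take $W=1+\lceil4K'd^2/\ln d\rceil$. For large $d$, we have $W>d$, and the right-hand side is at most $\sqrt d$. By linear programming duality, there is then an extrapolation rule $c$ on $\{1,\dots,W\}$ with $\sum_j|c_j|\le\sqrt d$.

With $\Lambda=\lceil d/\ln d\rceil$, the second bound in (9) is negative for large $d$. Hence $E[x(S)]<1$. Finally, $t=(d+1)W+\Lambda d^2=O(r^3/\log r)$. □

For fixed $\eta<1$, choose $\Lambda$ to be a large enough constant in (a) and (b). This gives the lower bounds $\Omega(t^{1/2})$ and $\Omega(t^{1/3})$ stated in Section 1. Part (c) gives the lower bound $\Omega((t\log t)^{1/3})$.

Sherali and Lee also tighten their relaxations by deleting product variables that vanish at every feasible solution. Our functionals are signed combinations of feasible solutions, so they satisfy every valid polynomial equation within their degree. The lower bounds therefore persist even if all such variables are deleted.

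## 6. Summary and conclusions

For inequalities obtained by $t$ tree-like compositions, the worst-case level needed for fixed accuracy has order $t^{1/2}$ in the RLT hierarchy and $t^{1/3}$ in the Lasserre hierarchy. For Lasserre, exact implication costs a further factor between $(\log t)^{1/3}$ and $(\log t)^{2/3}$, up to constants. The lower bounds hold even when every composition has an elementary parent.

Two gaps remain in the Lasserre bounds. The first is the power of the logarithm for tree-like derivations. The second concerns derivations that reuse composites, for which we have shown only that the exponent lies between $1/3$ and $2/3$.
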